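# MINIMAX-BIAS RESIDUAL ADMISSIBLE REGRESSION WITH ARBITRARY CARRIERS

Claude

*Autonomous unpublished manuscript*

Yohai and Zamar bounded from below the maximum bias of residual admissible regression estimates over an $\varepsilon$-contamination neighborhood. They attained the bound for elliptical carriers and left the general case open. We show that, for symmetric and strictly unimodal errors, the bound is attained for every carrier distribution. The optimal estimate minimizes a weighted maximum of quantiles of the absolute residuals. It depends on $\varepsilon$ and on the error law up to scale, but not on the carrier distribution, and it is minimax in the class for all lower semicontinuous losses at once. With two or more carriers, the least quantile estimates and the M-estimates with bounded loss and bounded scale can all miss the bound by an arbitrarily large factor. No regression equivariant estimate is minimax for all carriers at two levels $\varepsilon$ and $\varepsilon'>2\varepsilon$. However, under smoothness, moment and nondegeneracy conditions, one estimate that uses neither $\varepsilon$ nor the error law is minimax to first order as $\varepsilon\to0$.

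*AMS subject classification.* 62F35, 62J05.
*Key words and phrases.* Minimax bias, nonelliptical carriers, residual admissibility, robust regression.

## 1. Introduction

The maximum bias $B_T(\varepsilon)$ records how far a fraction $\varepsilon$ of outliers can move an estimate $T$. Huber (1964) proved that the median minimizes it in the symmetric unimodal location model. For regression with elliptical carriers, Martin, Yohai and Zamar (1989) showed that a least quantile estimate minimizes it among M-estimates with general scale.

Yohai and Zamar (1993) extended the latter result to the *residual admissible* estimates, a class containing the usual robust M-, S-, $\tau$- and least trimmed squares estimates. Their Theorem 4.1 gives a lower bound $a(\varepsilon)$ for the maximum bias in this class. Their Theorem 4.2 shows that a least quantile estimate attains it if the carriers are elliptical. They asked whether the bound can be attained in general, and noted that a minimax estimate, if there is one, might depend on the carrier distribution. Ellipticity is a serious restriction, since it excludes the usual models with an intercept, dummy variables or polynomial terms.

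Later work has concentrated on the bias of particular estimates. The closest to ours is that of Berrendero and Zamar (2001), who computed maximum bias curves with an intercept and nonelliptical carriers, for estimates minimizing a monotone functional of the residual distribution. Ando and Kimura (2015) obtained related bounds for larger neighborhoods. Berrendero, Mendes and Tyler (2007) treated MM- and constrained M-estimates. They showed that at the Gaussian model the bias curve of a least quantile estimate can be improved away from the level for which it is tuned. Yohai and Zamar (1997) studied optimality for small $\varepsilon$. To our knowledge, the minimax problem for general carriers has remained open.

We solve it here. We identify a set $K_\varepsilon$, of radius $a(\varepsilon)$, such that contamination can drive every residual admissible estimate arbitrarily close to every point of $K_\varepsilon$. We then construct a residual admissible estimate that never leaves $K_\varepsilon$. It is therefore minimax simultaneously for every norm, every coefficient and every contrast. The same estimate works for all carrier distributions. The errors must be symmetric and strictly unimodal given the carriers, but they may be heteroscedastic. A new estimate is needed, because the best least quantile estimate can be worse by any prescribed factor.

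The optimal estimate uses $\varepsilon$ and the shape of the error law, as does the optimal quantile of Yohai and Zamar. All our optimality statements refer to their class. Estimates outside it, such as the projection estimates of Maronna and Yohai (1993), can have smaller bias; see also He and Simpson (1993).

Section 2 fixes the notation and Section 3 introduces the estimate. Section 4 contains the minimax theorem and a finite-sample version. Section 5 treats least quantile estimates and M-estimates. Section 6 examines what can be done without knowing $\varepsilon$ or the error law. The proofs are collected in the Appendix.

## 2. Model and notation

Under the central distribution $H_0$, the pair $(x,y)\in\mathbb R^p\times\mathbb R$ satisfies $y=\theta_0'x+\sigma u$, with $\theta_0$ and $\sigma>0$ unknown. The distribution $G_0$ of $x$ is arbitrary; in particular, one coordinate may be constant. We use one of the following assumptions.

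**(A)** Given $x$, the error $u$ has a density that is even and strictly decreasing on $(0,\infty)$.

**(A′)** Assumption (A) holds and $u$ is independent of $x$, with density $f_0$.

Yohai and Zamar assume (A′). Under (A), the function $R(v)=P(|u|\le v)$ is continuous, concave and strictly increasing on $[0,\infty)$. For $0<\varepsilon<1/2$ put

$$\mathcal H_\varepsilon=\{(1-\varepsilon)H_0+\varepsilon H^*:H^*\text{ arbitrary}\},\qquad \delta=\frac{\varepsilon}{1-\varepsilon}.$$

An estimate $T$ assigns to a distribution $H$ a nonempty set $T(H)\subset\mathbb R^p$, which may be a single point. The estimates we construct are regression, affine and scale equivariant, so we take $\theta_0=0$ and $\sigma=1$. The *bias set* and the *maximum bias* of $T$ are

$$\mathcal B_T(\varepsilon)=\bigcup_{H\in\mathcal H_\varepsilon}T(H),\qquad B_T(\varepsilon)=\sup\{\|t\|:t\in\mathcal B_T(\varepsilon)\}.$$

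The norm is Euclidean and is not squared.

Let $F_{H,t}$ be the distribution function of $|y-t'x|$ under $H$, and write $R_t=F_{H_0,t}$. Every $H\in\mathcal H_\varepsilon$ satisfies

$$(1-\varepsilon)R_t\le F_{H,t}\le(1-\varepsilon)R_t+\varepsilon.\tag{1}$$

Define

$$\ell_t(v)=R(v)-R_t(v),\qquad d(t)=\sup_{v\ge0}\ell_t(v),\qquad K_\varepsilon=\{t:d(t)\le\delta\}.\tag{2}$$

The bound in equation (11) of Yohai and Zamar (1993) is

$$a(\varepsilon)=\sup\{\|t\|:t\in K_\varepsilon\}.$$

By Lemma A.1 it is positive, and it is finite exactly when $P(t'x\ne0)>\delta$ for all $t\ne0$.

The following is their Definition 3.1, written for set-valued estimates.

**DEFINITION 2.1.** An estimate $T$ is *residual admissible on* $\mathcal H_\varepsilon$ if one cannot find $H_n\in\mathcal H_\varepsilon$, $t_n\in T(H_n)$ and $\theta^*\in\mathbb R^p$ with the following properties. The functions $F_{H_n,t_n}$ and $F_{H_n,\theta^*}$ are continuous on $(0,\infty)$. They converge pointwise there to continuous, possibly substochastic, limits $F_1$ and $F_2$, respectively. Finally, $F_1(v)<F_2(v)$ for all $v>0$.

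## 3. Envelope estimates

Write $F^{-1}(\alpha)=\inf\{v:F(v)\ge\alpha\}$. The least $\alpha$-quantile estimate minimizes $F_{H,t}^{-1}(\alpha)$ over $t$. It thus examines the residuals at a single distance from the fit. For nonelliptical carriers, the distance that best exposes a wrong $t$ can depend on the direction of $t$. We therefore use a whole range of quantiles, and compare each with the corresponding quantile of the lower envelope $(1-\varepsilon)R$ given by (1) at $t=0$.

**DEFINITION 3.1.** The *envelope scale* and the *envelope estimate* are

$$S_\varepsilon(F)=\sup_{\varepsilon\le\alpha<1-\varepsilon}\frac{F^{-1}(\alpha)}{R^{-1}(\alpha/(1-\varepsilon))},\qquad T_\varepsilon(H)=\arg\min_t S_\varepsilon(F_{H,t}).$$

For a sample with ordered absolute residuals $|r|_{(1)}\le\dots\le|r|_{(n)}$, the criterion is

$$\max_{\lceil n\varepsilon\rceil\le i\le\lceil n(1-\varepsilon)\rceil}\ \frac{|r|_{(i)}}{R^{-1}\big(\max\{\varepsilon,(i-1)/n\}/(1-\varepsilon)\big)}.$$

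Put $v_\varepsilon=R^{-1}(\delta)$. Substituting $\alpha=(1-\varepsilon)R(v)$ shows that, for $s\ge0$,

$$S_\varepsilon(F)\le s\iff F(sv)\ge(1-\varepsilon)R(v)\ \text{ for all }v\ge v_\varepsilon.\tag{3}$$

The construction is related to two earlier ideas. Seeking a fit that is compatible with the neighborhood is the principle behind minimum distance estimation [Donoho and Liu (1988)]. Comparing the two extreme cases of (1) through a monotone functional is the method of Berrendero and Zamar (2001). Our scale is chosen so that this comparison becomes stochastic ordering.

**LEMMA 3.1.** *Under* (A), *the set $T_\varepsilon(H)$ is nonempty for every distribution $H$, and $T_\varepsilon$ is regression, affine and scale equivariant.*

## 4. The minimax theorem

We first strengthen the lower bound from a statement about the radius of $K_\varepsilon$ to one about each of its points.

**THEOREM 4.1.** *Assume* (A). *If $T$ is residual admissible on $\mathcal H_\varepsilon$, then the closure of $\mathcal B_T(\varepsilon)$ contains $K_\varepsilon$.*

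Our main result is that this bound is attained.

**THEOREM 4.2.** *Assume* (A), *and let $p\ge1$, $G_0$ and $0<\varepsilon<1/2$ be arbitrary. Then $T_\varepsilon$ is residual admissible on $\mathcal H_\varepsilon$, and the closure of its bias set equals $K_\varepsilon$. Consequently, for every lower semicontinuous $L:\mathbb R^p\to[0,\infty]$,*

$$\min_T\ \sup_{t\in\mathcal B_T(\varepsilon)}L(t)=\sup_{t\in\mathcal B_{T_\varepsilon}(\varepsilon)}L(t)=\sup_{t\in K_\varepsilon}L(t),\tag{4}$$

*where the minimum is over all estimates that are residual admissible on $\mathcal H_\varepsilon$. In particular, $B_{T_\varepsilon}(\varepsilon)=a(\varepsilon)$.*

The choice $L(t)=t'At$ gives the bias of Yohai and Zamar for any scatter matrix $A$. The choice $L(t)=|c't|$ gives the bias of an intercept, a slope or a predicted value.

**REMARK.** Although $S_\varepsilon$ involves quantiles up to order $1-\varepsilon$, minimaxity is compatible with breakdown point $1/2$. Let $s(H)=\min_tF_{H,t}^{-1}(1/2)$ be the scale of the least median of squares (LMS) fit of Rousseeuw (1984). By (1) and $R_t\le R$, every $H\in\mathcal H_\varepsilon$ satisfies

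$$\underline s_\varepsilon:=R^{-1}\Big(\frac{1/2-\varepsilon}{1-\varepsilon}\Big)\le s(H)\le R^{-1}\Big(\frac{1/2}{1-\varepsilon}\Big)=:\overline s_\varepsilon.\tag{5}$$

Replace $T_\varepsilon(H)$ by the LMS fit whenever $\underline s_\varepsilon\min_tS_\varepsilon(F_{H,t})>s(H)$. This changes nothing on $\mathcal H_\varepsilon$, where $S_\varepsilon(F_{H,0})\le1$. The median absolute residual of the modified fit $t$ is always at most a fixed multiple of $s(H)$. Hence on $\mathcal H_{\varepsilon'}$, for any $\varepsilon'<1/2$, we have $R_t(w)\ge(1/2-\varepsilon')/(1-\varepsilon')$ for a fixed $w$. If $G_0$ vanishes on proper subspaces, then $R_t(w)\to0$ as $\|t\|\to\infty$, so the modified estimate is bounded on $\mathcal H_{\varepsilon'}$.

In finite samples the envelope should be lowered slightly to allow for sampling error. Let $S_{\varepsilon,\eta}(F)$ be the least $s\ge0$ satisfying the right side of (3) with $R-\eta$ in place of $R$. Let $T_{\varepsilon,\eta}$ be the estimate that minimizes this scale.

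**THEOREM 4.3.** *Assume* (A). *Let $H_n$ be the empirical distribution of $n$ points. Suppose that $N\ge(1-\varepsilon)n$ of them are independent draws from $H_0$, while the others are arbitrary and may depend on these. For $0<\beta<1$ put*

$$\eta=C\sqrt{(p+\log(1/\beta))/N},$$

*where $C$ is a suitable absolute constant. Then, with probability at least $1-\beta$,*

$$T_{\varepsilon,\eta}(H_n)\subset\{t:d(t)\le\delta+2\eta\}.$$

*If $K_\varepsilon$ is bounded, the set on the right converges to $K_\varepsilon$ in Hausdorff distance as $\eta\to0$.*

## 5. Least quantile estimates and M-estimates

An M-estimate with general scale is a minimizer of

$$E_H\,\rho\big(|y-t'x|/\hat\sigma(H)\big).\tag{6}$$

We assume that $\rho$ is nondecreasing, with $\rho(0)=0$ and $\lim_{r\to\infty}\rho(r)=1$, and that the functional $\hat\sigma$ is positive and bounded on $\mathcal H_\varepsilon$. The S-, MM- and constrained M-estimates have the form (6) [Berrendero, Mendes and Tyler (2007), Section 2.1]. They are therefore covered whenever their scale remains positive and bounded.

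The next theorem shows that no choice of $\alpha$, $\rho$ or $\hat\sigma$ extends the elliptical result, even if the choice is made with knowledge of $G_0$.

**THEOREM 5.1.** *Fix an error density as in* (A′), *and let $p\ge2$, $0<\varepsilon<1/2$ and $m>0$. There is a distribution $G_0$ for which $0<a(\varepsilon)<\infty$ and*

$$B_T(\varepsilon)\ge m\,a(\varepsilon)$$

*for every least $\alpha$-quantile estimate, $0<\alpha<1$, and every M-estimate as in* (6). *Under $G_0$ the coordinates are independent, each is a mixture of two centered normal laws, and $Exx'=I$.*

## 6. Unknown contamination level and error law

The envelope estimate needs no information about $G_0$ or $\sigma$. Its dependence on $\varepsilon$ cannot be removed.

**THEOREM 6.1.** *Assume* (A′) *and let $0<2\varepsilon<\varepsilon'<1/2$. Let $T$ be regression equivariant, and residual admissible on the $\varepsilon'$-neighborhood of $H_0$. For every $m>0$ there is a mixture $G$ of $G_0$ and a centered spherical normal law such that, at the central model with carriers $G$ and the same errors,*

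$$0<a(\varepsilon)<\infty\qquad\text{and}\qquad B_T(\varepsilon)>m\,a(\varepsilon).$$

Thus no regression equivariant estimate is minimax in the residual admissible class at both levels for all carrier distributions, or even for all spherical ones. The proof uses the passage to limits in Definition 2.1.

At a fixed regular model, however, one can dispense with both $\varepsilon$ and the error law to first order. We start from a pilot fit, which is a version of the deepest regression of Rousseeuw and Hubert (1999). Let $\overline\Delta_H$ be the greatest lower semicontinuous minorant of

$$\Delta_H(t)=\sup_{w\in\mathbb R^p}E_H\operatorname{sign}\{(y-t'x)\,w'x\}.$$

Let $t^0$ be a minimizer of $\overline\Delta_H$, or an LMS fit if there is no minimizer. Put

$$\kappa=\sup_{t,v}\{F_{H,t}(v)-F_{H,t^0}(v)\}.$$

If $\kappa=0$, return $t^0$. Otherwise return a maximizer of

$$\Psi(t)=\inf\big\{F_{H,t}(v)-F_{H,t^0}(v):\ s(H)e^{-1/\kappa}\le v\le s(H)e^{1/\kappa}\big\},\tag{7}$$

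where $s(H)$ is the LMS scale. Let $T^*(H)$ be the set of all possible outputs. Lemma A.2 shows that it is nonempty. Every step is regression, affine and scale equivariant, and none involves $\varepsilon$, $R$ or $G_0$.

**THEOREM 6.2.** (a) *Under* (A), *$T^*$ is residual admissible on $\mathcal H_\varepsilon$ for every $0<\varepsilon<1/2$.*

(b) *Assume* (A′) *with $f_0$ continuous on $\mathbb R$. Suppose that $E\log(1+|u|)<\infty$, $E\|x\|<\infty$ and $P(t'x=0)<1$ for all $t\ne0$. Then $\mathcal B_{T^*}(\varepsilon)\subset K_{\varepsilon+o(\varepsilon)}$ as $\varepsilon\to0$.*

(c) *If, in addition, $f_0$ has a bounded, uniformly continuous derivative and $E\|x\|^2<\infty$, then $B_{T^*}(\varepsilon)/a(\varepsilon)\to1$ as $\varepsilon\to0$.*

By Theorem 6.1, the convergence in (c) cannot be uniform in the carrier distribution. We do not know whether, at a fixed $\varepsilon$, one estimate can be exactly minimax for all carrier distributions and all error shapes.

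## APPENDIX

Throughout, $Z$ is a standard normal variable and $W$ is a standard normal vector in $\mathbb R^p$, both independent of $u$.

**LEMMA A.1.** *Assume* (A).

(a) *$R_t(0)=0$, and $R_t(v+h)-R_t(v)\le2R(h/2)$ for all $t$ and all $v,h\ge0$.*

(b) *For $v>0$, the map $\lambda\mapsto R_{\lambda t}(v)$ is nonincreasing on $[0,\infty)$, and it is strictly decreasing if $P(t'x\ne0)>0$. In particular, $R_t\le R$.*

(c) *The function $d$ is continuous, and $K_\varepsilon$ is the closure of $\{d<\delta\}$.*

(d) *$K_\varepsilon$ is bounded if and only if $P(t'x\ne0)>\delta$ for all $t\ne0$.*

**PROOF.** Let $f$ be the conditional density of $u$ and let $v>0$. The even function $z\mapsto\int_{z-v}^{z+v}f$ is absolutely continuous. Its derivative is $f(z+v)-f(z-v)<0$ for almost every $z>0$, so it is strictly decreasing in $|z|$. Averaging over $x$ gives (b). It also gives (a), because $v<|u-t'x|\le v+h$ confines $u$ to two intervals of length $h$.

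By (a), for every $h>0$,

$$\sup_v|R_t(v)-R_\theta(v)|\le P(|(t-\theta)'x|>h)+2R(h/2).$$

Hence $d$ is continuous. Suppose $d(t)=\delta$, so that $P(t'x\ne0)>0$, and let $0<\lambda<1$. The function $\ell_{\lambda t}$ is continuous and positive on $(0,\infty)$ and tends to zero at both ends, so it attains its maximum at some $v>0$. Then $d(\lambda t)=\ell_{\lambda t}(v)<\ell_t(v)\le\delta$. Letting $\lambda\uparrow1$ proves (c).

By (b) and (c), $K_\varepsilon$ is closed and star-shaped about $0$. It is therefore unbounded exactly when it contains a ray from $0$. As $\lambda\to\infty$, $\ell_{\lambda t}(v)$ increases to $P(|u|\le v,\ t'x\ne0)$. Thus $\sup_{\lambda>0}d(\lambda t)=P(t'x\ne0)$, which proves (d). □

**LEMMA A.2.** *Let $H$ be any distribution and $(t_k)$ any sequence in $\mathbb R^p$. There are a subsequence and a vector $t$ such that, along that subsequence,*

$$\limsup_kF_{H,t_k}(v_k)\le F_{H,t}(v)\qquad\text{whenever }v_k\to v\in[0,\infty).$$

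**PROOF.** We claim that for every subspace $V$ there are a subsequence and a vector $t$ such that each $x\in V$ satisfies either $t_k'x\to t'x$ or $|t_k'x|\to\infty$.

We use induction on $\dim V$, the case $V=\{0\}$ being trivial. Replace $t_k$ by its projection on $V$. If a subsequence converges, take its limit. Otherwise $\|t_k\|\to\infty$, and we may assume $t_k/\|t_k\|\to e\in V$. Then $|t_k'x|\to\infty$ for $x\in V$ with $e'x\ne0$, and the induction hypothesis applies to $V\cap e^\perp$.

Taking $V=\mathbb R^p$ gives $\limsup_k1\{|y-t_k'x|\le v_k\}\le1\{|y-t'x|\le v\}$ for all $(x,y)$. The reverse Fatou lemma completes the proof. □

**PROOF OF LEMMA 3.1.** The scale is finite, since $S_\varepsilon(F)\le F^{-1}(1-\varepsilon)/v_\varepsilon$. Choose $t_k$ such that $s_k=S_\varepsilon(F_{H,t_k})$ tends to the infimum $s$, and take $t$ from Lemma A.2. For $v\ge v_\varepsilon$,

$$F_{H,t}(sv)\ge\limsup_kF_{H,t_k}(s_kv)\ge(1-\varepsilon)R(v).$$

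By (3), $t$ is a minimizer. Equivariance holds because the criterion depends only on the absolute residuals and is positively homogeneous in them. □

The same argument gives the existence of $T_{\varepsilon,\eta}$ and of the least quantile estimates. Applied to a maximizing sequence for (7), Lemma A.2 gives $\Psi(t)\ge\limsup_k\Psi(t_k)$, so that maximum is attained too.

**PROOF OF THEOREM 4.1.** Like Yohai and Zamar, we use leverage points that are fitted exactly. We spread them over all directions, so that only one coefficient vector fits them.

By Lemma A.1(c), it suffices to approach each $\theta$ with $d(\theta)<\delta$. Let $H_n=(1-\varepsilon)H_0+\varepsilon D_n$, where $D_n$ is the law of $(nW,n\theta'W)$, and let $t_n\in T(H_n)$. We show that $t_n\to\theta$.

Suppose instead that $\|t_n-\theta\|\ge c>0$ along a subsequence. There,

$$F_{H_n,t_n}(v)=(1-\varepsilon)R_{t_n}(v)+\varepsilon P\big(n\|t_n-\theta\|\,|Z|\le v\big).$$

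This function is continuous, and its last term tends to zero. The $R_{t_n}$ are equicontinuous by Lemma A.1(a). By the Arzelà–Ascoli theorem, a further subsequence of $F_{H_n,t_n}$ converges to a continuous function $F_1\le(1-\varepsilon)R$.

On the other hand, for all $n$ and all $v>0$,

$$F_{H_n,\theta}(v)=(1-\varepsilon)R_\theta(v)+\varepsilon>(1-\varepsilon)R(v).$$

This contradicts Definition 2.1 with $\theta^*=\theta$. □

**PROOF OF THEOREM 4.2.** *The bias set.* Let $H\in\mathcal H_\varepsilon$ and $t\in T_\varepsilon(H)$. By (1) and (3),

$$S_\varepsilon(F_{H,t})\le S_\varepsilon(F_{H,0})\le1.\tag{8}$$

For $v\ge v_\varepsilon$ it follows that $(1-\varepsilon)R_t(v)+\varepsilon\ge(1-\varepsilon)R(v)$, that is, $\ell_t(v)\le\delta$. For $v<v_\varepsilon$ we have $\ell_t(v)\le R(v)<\delta$. Hence $t\in K_\varepsilon$.

*Admissibility.* Suppose that $H_n=(1-\varepsilon)H_0+\varepsilon H_n^*$, $t_n\in T_\varepsilon(H_n)$ and $\theta^*$ have the properties listed in Definition 2.1, with limits $F_1<F_2$. The functions are monotone and the limits are continuous, so both convergences are uniform on compact subsets of $(0,\infty)$.

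Put $s_n=S_\varepsilon(F_{H_n,t_n})$. By (8) we may assume $s_n\to s\le1$. For a fixed $v>v_\varepsilon$, (1), (3) and Lemma A.1(b) give $R(s_nv)\ge R(v)-\delta>0$. Thus $s>0$. Passing to the limit in (3), we obtain

$$F_2(sv)>F_1(sv)\ge(1-\varepsilon)R(v),\qquad v\ge v_\varepsilon.\tag{9}$$

The range of $v$ is not compact, so we also need a strict inequality at infinity. The function

$$\Lambda=F_2-(1-\varepsilon)R_{\theta^*}=\lim_n\varepsilon F_{H_n^*,\theta^*}$$

is nondecreasing. Since $s\le1$, we have $R_{\theta^*}(sv_\varepsilon)\le R(v_\varepsilon)$, and (9) yields $\Lambda(sv_\varepsilon)>0$. Therefore $F_2(\infty)>1-\varepsilon$.

Choose $V>v_\varepsilon$ with $F_2(sV)>1-\varepsilon$. By (9) and uniform continuity on compact sets, there is $s'\in(0,s)$ such that

$$F_2(s'v)>(1-\varepsilon)R(v)\ \text{ on }[v_\varepsilon,V],\qquad F_2(s'V)>1-\varepsilon.$$

For large $n$, both inequalities hold with $F_{H_n,\theta^*}$ in place of $F_2$. The second then gives $F_{H_n,\theta^*}(s'v)>(1-\varepsilon)R(v)$ for every $v>V$. By (3), $S_\varepsilon(F_{H_n,\theta^*})\le s'<s_n$ for large $n$. This contradicts the minimality of $s_n$, so $T_\varepsilon$ is residual admissible.

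Theorem 4.1 now shows that the closure of the bias set of $T_\varepsilon$ is $K_\varepsilon$. A lower semicontinuous function has the same supremum over a set as over its closure. Together with Theorem 4.1, this gives (4). □

**PROOF OF THEOREM 4.3.** We use the Vapnik–Chervonenkis inequality in the following form [Devroye and Lugosi (2001), Chapters 2–4]. Over a class of sets of VC dimension $D\ge1$, the empirical measure of $N$ independent observations differs from their law by at most $C_0\sqrt{(D+\log(1/\beta))/N}$, with probability at least $1-\beta$. Here $C_0$ is an absolute constant.

Each set $\{|y-t'x|\le v\}$ is an intersection of two half-spaces of $\mathbb R^{p+1}$, so these sets have VC dimension $O(p)$. Let $\widehat H$ be the empirical law of the $N$ draws from $H_0$. For a suitable $C$, with probability at least $1-\beta$,

$$\sup_{t,v}|F_{\widehat H,t}(v)-R_t(v)|\le\eta.$$

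Since $H_n\ge(1-\varepsilon)\widehat H$, on this event we have, for all $t$,

$$(1-\varepsilon)(R_t-\eta)\le F_{H_n,t}\le(1-\varepsilon)(R_t+\eta)+\varepsilon.$$

Hence $S_{\varepsilon,\eta}(F_{H_n,0})\le1$. Any minimizer $t$ therefore satisfies

$$(1-\varepsilon)(R_t(v)+\eta)+\varepsilon\ge(1-\varepsilon)(R(v)-\eta),\qquad v\ge v_\varepsilon.$$

As $\ell_t<\delta$ below $v_\varepsilon$, we get $d(t)\le\delta+2\eta$.

The sets $\{d\le\delta+2\eta\}$ are closed and star-shaped, and they decrease to $K_\varepsilon$. If $K_\varepsilon$ is bounded, they eventually miss a sphere enclosing it, and are then compact. This gives the last assertion. □

The next two proofs use the function

$$g(c)=\sup_{v\ge0}\{R(v)-P(|u-cZ|\le v)\},\qquad c\ge0.$$

By Lemma A.1 with $x=Z$, it is continuous and nondecreasing, with $g(0)=0$. Also $g(c)\to1$ as $c\to\infty$.

**PROOF OF THEOREM 5.1.** We construct two directions. In the first, a wrong coefficient can be detected only at large distances $v$. In the second, it can be detected only at smaller ones.

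*The carriers.* For $q,\gamma\in(0,1)$ let

$$\nu(q,\gamma)=qN(0,\omega^2)+(1-q)N(0,\gamma^2),$$

where $\omega>1$ is chosen to make the variance one. Take independent coordinates, with $x_1\sim\nu(q_1,\gamma_1)$ and $x_j\sim\nu(q_2,\gamma_2)$ for $j\ge2$. Put $M=3m\sqrt p$ and choose the constants in the following order.

1. Take $0<q_2<\min\{\delta/4,1-\delta\}$, and then $c_2$ with $(1-q_2)g(c_2)>\delta$.
2. Take $V$ with $P(|u-Mc_2Z|>V)\le\delta/4$, and put $\lambda=\delta(1-R(V))/2$.
3. Take $q_1\in(\delta,1)$ and $\xi>0$ such that
$$\max\{q_1R(V)+\lambda,\ (1-\lambda)q_1+\lambda\delta/2\}\le\delta-2\xi.$$
This is possible because both expressions are less than $\delta$ at $q_1=\delta$. Then take $c_1$ with $q_1g(c_1)>\delta$.
4. Take $\gamma_2$ so small that $c_2/\gamma_2\ge c_1$, and put $b=Mc_2/\gamma_2$.
5. Take $\gamma_1$ so small that $g(b\gamma_1)\le\xi$.

*The minimax bias.* Let $e_j$ be the coordinate vectors. By Wintner's theorem, a convolution of symmetric unimodal laws is symmetric unimodal [see Dharmadhikari and Joag-Dev (1988), Chapter 1]. So $u-t_jx_j$ is symmetric unimodal, and conditioning on the other coordinates gives $R_t\le R_{t_je_j}$. Keeping one mixture component of $x_j$, we obtain

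$$d(t)\ge q_1g(|t_1|),\qquad d(t)\ge(1-q_2)g(\gamma_2|t_j|)\quad(j\ge2).$$

Every coordinate of a point of $K_\varepsilon$ is therefore at most $c_2/\gamma_2$ in absolute value. Hence

$$a(\varepsilon)\le\sqrt p\,b/M=b/(3m).$$

It remains to prove $B_T(\varepsilon)\ge b/3$.

*The contamination.* For all $v$ we have $\ell_{be_1}(v)\le q_1R(v)+\xi$ and $\ell_{be_2}(v)\le1$. For $v\ge V$ we also have

$$\ell_{be_2}(v)\le q_2+P(|u-Mc_2Z|>V)\le\delta/2.$$

Treating $v<V$ and $v\ge V$ separately and using step 3, we get

$$(1-\lambda)\ell_{be_1}(v)+\lambda\ell_{be_2}(v)\le\delta-\xi,\qquad v\ge0.\tag{10}$$

Let $H_n\in\mathcal H_\varepsilon$ have its contaminating mass at the point $x=n(e_1+e_2)$, $y=nb$. Both $be_1$ and $be_2$ fit this point exactly. Every $t$ with $\|t\|\le b/3$ has absolute residual greater than $nb/2$ there. We show that, for large $n$, no such $t$ belongs to $T(H_n)$.

*Least quantile estimates.* For $j=1,2$, the function $\Gamma_j=F_{H_n,be_j}=(1-\varepsilon)R_{be_j}+\varepsilon$ does not depend on $n$. By (10), $\max_j\Gamma_j>(1-\varepsilon)R$ on $[0,\infty)$. Put $w=\min_j\Gamma_j^{-1}(\alpha)$. If $w>0$, continuity gives $\max_j\Gamma_j(w)=\alpha$, so $(1-\varepsilon)R(w)<\alpha$. The last inequality is trivial if $w=0$. For $nb/2>w$ and $\|t\|\le b/3$,

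$$F_{H_n,t}(w)\le(1-\varepsilon)R(w)<\alpha.$$

The $\alpha$-quantile at $t$ thus exceeds $w$, and $t$ is not a minimizer.

*M-estimates.* Let $\sigma_n=\hat\sigma(H_n)\le\bar\sigma<\infty$. For $0<z<1$, the set $\{r\ge0:\rho(r/\sigma_n)>z\}$ is a half-line with finite endpoint $v_n(z)$. Since $R_t$ has no atoms,

$$E_{H_0}\rho(|y-t'x|/\sigma_n)=A_n+\int_0^1\ell_t(v_n(z))\,dz,\qquad A_n=E\rho(|u|/\sigma_n).$$

By (10), the criterion (6) is at most $(1-\varepsilon)(A_n-\xi)+\varepsilon$ at one of $be_1$ and $be_2$. At every $t$ with $\|t\|\le b/3$ it is at least $(1-\varepsilon)A_n+\varepsilon\rho(nb/(2\bar\sigma))$, which is larger for large $n$. □

**PROOF OF THEOREM 6.1.** Suppose that $B_T(\varepsilon)\le m\,a(\varepsilon)$ for all mixtures of the stated form with $a(\varepsilon)<\infty$. For large $k$, put

$$\pi_k=1-2\varepsilon-\frac1k,\qquad q_k=\frac{\varepsilon+1/k}{1-\varepsilon}>\delta.$$

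Choose nonzero vectors $\theta_k\to0$, numbers $c_k\ge1$ with $q_kg(c_k)>\delta$, and $L_k=kc_k/\|\theta_k\|$. Define three distributions:

- $P_k$ is the law of $(x,\theta_k'x+u)$ with $x\sim G_0$;
- $N_k$ is the law of $(L_kW,L_k\theta_k'W+u)$;
- $D_k$ is the law of $(L_kW,0)$.

Then $H_0^{(k)}=(1-q_k)P_k+q_kN_k$ is a central model with coefficient $\theta_k$ and carriers of the stated form. For these carriers $d(t)\ge q_kg(L_k\|t\|)$, so $a(\varepsilon)\le c_k/L_k=\|\theta_k\|/k$.

The positive part $(H_0-P_k)_+$ has mass $\tau_k\to0$, by continuity of translation in $L^1$ and dominated convergence. Put

$$H_k=(1-\varepsilon)H_0^{(k)}+\pi_k(H_0-P_k)_++(\varepsilon-\pi_k\tau_k)D_k.$$

For large $k$ this distribution lies in the $\varepsilon$-neighborhood of $H_0^{(k)}$. Since $(1-\varepsilon)(1-q_k)=\pi_k$, we also have $H_k\ge\pi_kH_0$. Hence, for large $k$, $H_k$ lies in the $\varepsilon'$-neighborhood of $H_0$ as well.

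Let $t_k\in T(H_k)$. Our supposition and regression equivariance give $\|t_k-\theta_k\|\le m\|\theta_k\|/k$. Therefore $L_k\|t_k\|\to\infty$.

For large $k$, each of the three terms of $H_k$ contributes a continuous function to $F_{H_k,t_k}$. For the second term this follows from $(H_0-P_k)_+\le H_0$. The second and third contributions tend to zero pointwise. By Lemma A.1, applied to $H_0^{(k)}$, the first contributions are equicontinuous and bounded by $(1-\varepsilon)R$. So a subsequence of $F_{H_k,t_k}$ converges to a continuous function $F_1\le(1-\varepsilon)R$.

Finally, $F_{H_k,0}$ is continuous on $(0,\infty)$. Since $\theta_k\to0$ and $L_k\|\theta_k\|\to\infty$, it converges there to $F_2=(1-2\varepsilon)R+\varepsilon$. Now $F_2-F_1\ge\varepsilon(1-R)>0$, which contradicts admissibility on the $\varepsilon'$-neighborhood of $H_0$. □

**PROOF OF THEOREM 6.2.** (a) Suppose that $H_n$, $t_n$ and $\theta^*$ have the properties listed in Definition 2.1, with limits $F_1<F_2$. Let $t_n^0$, $\kappa_n$ and $\Psi_n$ be the objects used to produce $t_n$. By (5), $s(H_n)$ is bounded away from zero and infinity. After passing to a subsequence, either $\kappa_n\to0$ or $\inf_n\kappa_n>0$.

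In the first case, fix $v>0$. For large $n$, either $\kappa_n=0$ and $t_n=t_n^0$, or $v$ belongs to the interval in (7) and $\Psi_n(t_n)\ge\Psi_n(t_n^0)=0$. In both situations,

$$F_{H_n,t_n}(v)\ge F_{H_n,t_n^0}(v)\ge F_{H_n,\theta^*}(v)-\kappa_n.$$

Hence $F_1(v)\ge F_2(v)$, a contradiction.

In the second case, all the intervals in (7) lie in one compact subset of $(0,\infty)$. On that set, uniform convergence gives $F_{H_n,\theta^*}-F_{H_n,t_n}\ge c$ for some $c>0$ and all large $n$. Then $\Psi_n(\theta^*)\ge\Psi_n(t_n)+c$, again a contradiction.

(b) All bounds below are uniform over $H\in\mathcal H_\varepsilon$ and over the choices made in computing $T^*(H)$. Symmetry gives $\Delta_H(0)\le\varepsilon$. Taking $w=-t$ gives

$$\Delta_H(t)\ge(1-\varepsilon)ER(|t'x|)-\varepsilon\ge(1-\varepsilon)c\min\{\|t\|,1\}-\varepsilon.$$

Here $c=\min_{\|t\|=1}ER(|t'x|)>0$, and we have used the concavity and monotonicity of $R$. The lower bound is continuous, so it also holds for $\overline\Delta_H$. When $2\delta<c$, the set $\{\overline\Delta_H\le\varepsilon\}$ is therefore nonempty and compact. Thus $\overline\Delta_H$ has a minimizer, and $\|t^0\|\le2\delta/c$.

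The density $f_0$ is bounded and uniformly continuous. Let $\omega$ be its modulus of continuity. For $z\ge0$,

$$R(v)-P(|u-z|\le v)=\int_v^{v+z}\{f_0(r-z)-f_0(r)\}\,dr\le z\,\omega(z).\tag{11}$$

Since $E\|x\|<\infty$, dominated convergence gives $d(t)=o(\|t\|)$ as $t\to0$. Hence $d(t^0)=o(\varepsilon)$. By (1), $\kappa\le\varepsilon+d(t^0)\le2\varepsilon$ for small $\varepsilon$.

Put $v_1=\overline s_\varepsilon e^{-1/(2\varepsilon)}$ and $v_2=\underline s_\varepsilon e^{1/(2\varepsilon)}$. By (5) and (7), the output $t$ satisfies $F_{H,t}\ge F_{H,t^0}$ on $[v_1,v_2]$. By (1), $\ell_t\le\delta+d(t^0)$ on this interval. For $v<v_1$ we have $\ell_t(v)\le R(v_1)$. For $v>v_2$ we have $\ell_t(v)\le\ell_t(v_2)+1-R(v_2)$. Consequently,

$$d(t)\le\delta+d(t^0)+R(v_1)+1-R(v_2).$$

Both $\underline s_\varepsilon$ and $\overline s_\varepsilon$ tend to $R^{-1}(1/2)$. So $R(v_1)=o(\varepsilon)$ because $f_0$ is bounded, and $1-R(v_2)=o(\varepsilon)$ because $E\log(1+|u|)<\infty$. Thus $d(t)\le\delta+o(\varepsilon)$, which proves (b).

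(c) Let $\omega_1$ be the modulus of continuity of $f_0'$, which is bounded. The integral in (11) differs from $-z^2f_0'(v)$ by at most $z^2\omega_1(z)$, uniformly in $v$. With $\Sigma=Exx'$, dominated convergence gives

$$d(t)=\|f_0'\|_\infty\,t'\Sigma t+o(\|t\|^2)\qquad\text{as }t\to0.$$

By Lemma A.1, $d$ is continuous, positive away from $0$ and nondecreasing along rays. Hence $K_\varepsilon$ shrinks to $\{0\}$, and

$$a(\varepsilon)\sim\Big(\frac{\varepsilon}{\|f_0'\|_\infty\,\lambda_{\min}(\Sigma)}\Big)^{1/2}.$$

This is the familiar square-root order; compare Yohai and Zamar (1997). Theorem 4.1 and parts (a) and (b) give $a(\varepsilon)\le B_{T^*}(\varepsilon)\le a(\varepsilon+o(\varepsilon))$, and (c) follows. □
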